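# Replay buffers of non-Markovian agents: a sharp equivalence with independent Markovian data

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees in Reinforcement Learning (RL) are often proved for independent transitions drawn from the occupancy measure of a Markovian policy. Replay buffers are instead filled by agents that remember and learn. We show that a random batch from such a buffer is nevertheless statistically indistinguishable from independent Markovian data, and we determine how large the batch may be. For any agent, any state space, and a buffer of $N$ episodes of horizon $H$, the total variation error on a batch of size $n$ is $O(n\sqrt{H\log|\mathcal A|/N})$. No procedure improves on this rate, so uniform replay is optimal.

As a consequence, guarantees for independent transitions extend to arbitrary buffers without reopening their proofs. If the buffer is also edited in hindsight, the buffer size that uniform replay requires goes from quadratic to cubic in $n$. This is again tight, up to logarithms.

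## 1 Introduction

Experience replay [16, 19] rests on the idea that sampling at random from past experience removes its correlations. Theory commonly adopts this idea as an assumption: the learner receives independent transitions from one fixed distribution, typically the occupancy measure of a *Markovian* behavior policy. This is the data model behind standard analyses of fitted value iteration, deep Q-learning and Offline RL [4, 9, 20, 23].

Actual buffers violate the model in two ways. The agent may use memory within an episode. It also changes its policy between episodes, in response to the very data stored in the buffer.

Laroche, Tachet des Combes and Buckman [15] proposed to extend theorems to such data through the *occupancy equivalence*: a policy with memory has the same expected visits as some Markovian policy. For a learning agent, they apply it to the uniform mixture of the policies that were played. This identifies the right Markovian policy, but it concerns only expectations. A learning guarantee depends on the joint law of the data, and the mixture itself depends on the data. Our main contribution is an equivalence between joint laws, with its exact rate.

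**Theorem 1** (Restricted version of Theorems 2 and 3). *Let any learning agent play $N$ episodes of horizon $H$ in an MDP with an arbitrary standard Borel state space and a finite action set, $|\mathcal A|\ge3$. Let $\tilde\pi$ be the Markovian policy whose occupancy is the average occupancy of the policies played. The law of $n$ transitions drawn uniformly from the buffer, and the law of $n$ fresh independent transitions from the occupancy of $\tilde\pi$, are within total variation distance*
$$20\,n\sqrt{\frac{H\log|\mathcal A|}{N}}.$$
*For $n,N\ge2$, every procedure that converts the buffer into $n$ transitions has worst-case error at least a constant times $\min\{1,n\sqrt{H\log|\mathcal A|/N}\}$.*

There is no assumption of mixing, of slowly changing policies, or on what is done with the batch. We also treat buffers edited in hindsight (Theorem 4), and show that no bound free of the state space can hold for whole Markovian trajectories (Proposition 2).

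Adaptive data has so far mostly been handled one algorithm at a time, for instance in linear MDPs [14], contextual bandits [25] and tabular online RL [26]. Analyses of replay itself typically assume a stationary or Markovian source [7].

Outside RL, the closest result is that of Blanc and Valiant [2], who show that subsampling makes an adaptive corruption of an i.i.d. sample look oblivious. Theorem 4 contains their setting and lowers their sample size from order $n^4/\epsilon^4$ to the optimal $\tilde O(n^3/\epsilon^2)$. The de Finetti theorem of Brandão and Harrow [3] has a rate of the same form as Theorem 1, but requires symmetry and no signalling between rounds, both of which a learning agent violates. The coupling of Haghtalab, Roughgarden and Shetty [12] handles adaptive sources at a cost linear in a density ratio, where we pay its logarithm.

Section 1.1 gives an example, and Sections 1.2 and 1.3 set up the problem. Section 2 states the results and Section 3 applies them. Section 4 proves the main theorem. The remaining proofs are in the appendix.

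### 1.1 Illustrative example

Take one state, horizon one, and actions $\{-1,0,1\}$. Action $0$ pays a fair random sign and the other actions pay nothing. The agent plays $0$ for $N/2$ episodes, with $N/2$ odd, and obtains a total reward $\Sigma$. It then plays $\operatorname{sign}\Sigma$ for $N/2$ episodes.

The policy $\tilde\pi$ plays $0$ and $\operatorname{sign}\Sigma$ with equal probability. Draw two transitions $(A,R)$ and $(A',R')$. If they are fresh, then $\mathbb E[RA']=0$. If they are replayed, then
$$\mathbb E[RA']=\frac{\mathbb E|\Sigma|}{2N}\sim\frac1{2\sqrt{\pi N}}.$$

The action in one replayed transition thus reveals some of the noise in another. With more states and actions, an agent can create many such leaks at once. Our theorem bounds their combined effect.

### 1.2 Background and notations

All spaces are standard Borel. We write $\mu f$ for $\int f\,d\mu$, and $\mathrm{TV}$ for the total variation distance. Relative entropy $\mathrm{KL}$, mutual information $I$ and entropy $\mathrm{Ent}$ are in nats. The letters $C$ and $c$ denote positive absolute constants.

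A *policy* maps the history of the current episode to a distribution over actions. It is *Markovian* if it uses only the current state. We cover two conventions, using a random time $T$ independent of the episode.

- *Finite horizon:* episodes last $H$ steps, the time index is part of the state, and $T$ is uniform on $\{0,\dots,H-1\}$.
- *Discounted:* $\mathbb P(T=t)=(1-\gamma)\gamma^t$ and $H=1/(1-\gamma)$. Terminated episodes stay in an absorbing state.

The normalized *occupancy* $\mu^\pi$ is the law of the transition $(S_T,A_T,R_T,S_{T+1})$ under $\pi$. We need the occupancy equivalence only in this classical case [6, 10, 15]: *for any policy or finite mixture of policies $\pi$, the Markovian policy given by the conditional law of $A_T$ given $S_T$ has occupancy $\mu^\pi$.*

### 1.3 Replay buffers

**Definition 1** (Collector). Before episode $i$, a collector chooses a policy $\pi_i$ as a measurable function of the earlier episodes and of a private random seed. Its buffer consists of $N$ episodes. We let $\tilde\pi$ be the random Markovian policy with
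$$\mu^{\tilde\pi}=\frac1N\sum_{i=1}^N\mu^{\pi_i}.$$

A *replayed batch* consists of $n$ independent draws, each of which picks an episode uniformly and returns its transition at an independent copy of $T$. A *fresh batch* consists of $n$ draws that, given the run, are i.i.d. with law $\mu^{\tilde\pi}$.

With a finite horizon, a replayed batch is simply a uniform sample from the $NH$ stored transitions. The main theorem uses only the following structure.

**Definition 2** (Stream). A stream is a sequence $Z=(Z_0,\dots,Z_N)$ of random variables, with items $X_i\in\mathcal X$ that are functions of $Z_i$ for $1\le i\le N$. Let $\mu_i$ be the conditional law of $X_i$ given $Z_{<i}$, and set
$$\hat\mu=\frac1N\sum_{i=1}^N\delta_{X_i},\qquad \bar\mu=\frac1N\sum_{i=1}^N\mu_i .$$
The stream has *information rate at most $b$* if some non-random probability measure $\nu$ satisfies
$$\frac1N\sum_{i=1}^N\mathbb E\,\mathrm{KL}(\mu_i\|\nu)\le b.$$

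A collector defines a stream. Let $Z_0$ be its seed, let $Z_i$ be episode $i$ together with an independent copy $T_i$ of $T$, and let $X_i$ be the transition at time $T_i$. Then $\mu_i=\mu^{\pi_i}$ and $\bar\mu=\mu^{\tilde\pi}$.

**Proposition 1.** *This stream has information rate at most:*

1. *$HK$, if all the action distributions used are within relative entropy $K$ of those of one fixed policy $\pi_0$;*
2. *$\log B$, if $\mu^{\pi_i}\le B\nu$ for all $i$ and one fixed probability measure $\nu$.*

*Proof.* For 1, take $\nu=\mu^{\pi_0}$. By the chain rule, the first $t+1$ transitions have relative entropy at most $(t+1)K$. Conclude by data processing and $\mathbb E[T+1]\le H$. Statement 2 is immediate. ∎

With finitely many actions, one can always take $b=H\log|\mathcal A|$. In a finite MDP, one can take $b=\log(|\mathcal S||\mathcal A|)$, and more generally the logarithm of the coverability coefficient [22]. Gaussian policies with covariance $\sigma^2\mathrm{Id}$ and means in the unit ball give $b=H/(2\sigma^2)$.

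## 2 The replay equivalence

The theorem allows the batch to be examined together with a summary $W$ of the entire run.

**Theorem 2** (**Replay equivalence**). *Consider a stream with information rate at most $b$, and let $W$ be a discrete function of $Z$. Set*
$$\epsilon=\sqrt{\frac{n^2(2+b)+n\,\mathrm{Ent}(W)}{N}}.$$
*For every measurable test $f(w,x_1,\dots,x_n)$ with values in $[0,1]$,*
$$\left|\sqrt{\mathbb E\,\hat\mu^{\otimes n}f(W,\cdot)}-\sqrt{\mathbb E\,\bar\mu^{\otimes n}f(W,\cdot)}\right|\le4\epsilon .$$

**Remark:** Both laws are averaged over the run. One cannot condition on the whole run, because $\hat\mu$ and $\bar\mu$ may be mutually singular. The term $\mathrm{Ent}(W)$ measures the cost of conditioning on part of it.

**Corollary 1.** *For a collector and a discrete summary $W$ of its run, let $P$ be the law of $W$ with a replayed batch, and $Q$ the law of $W$ with a fresh batch. For all tests $f$ with values in $[0,1]$, we have $|\sqrt{Pf}-\sqrt{Qf}|\le5\epsilon$. In particular,*
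$$\mathrm{TV}(P,Q)\le10\epsilon\qquad\text{and}\qquad Pf\le2\,Qf+50\epsilon^2 .$$

*Proof.* Use the time $T_i$ when episode $i$ is first drawn. The replayed batch then equals a sample from $\hat\mu^{\otimes n}$ unless some episode is drawn twice. This has probability at most $n^2/(2N)\le\epsilon^2/4$. Apply Theorem 2. ∎

Taking $W$ constant and $b=H\log|\mathcal A|$ gives the upper bound of Theorem 1.

**Whole episodes:** With a finite horizon, we may let $X_i$ be the entire episode, still with $b=H\log|\mathcal A|$. Replayed episodes then look like independent episodes of one policy, the uniform mixture of the $\pi_i$. Subsampling therefore removes the memory between episodes.

**A single run without resets:** In a finite MDP, let $X_i$ be the $i$-th transition of one long run, and include its state and action in $Z_{<i}$. Then $b=\log(|\mathcal S||\mathcal A|)$ is valid and $N$ counts transitions. The batch looks like independent draws from the empirical state-action frequencies, each with a fresh reward and next state. No mixing time appears.

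**Optimality:** A *converter* is any randomized map from buffers to $n$ transitions. It may know the state and action spaces, and even the policies $\pi_i$, but not the transition kernel. Its *error* is the total variation distance between the law of its output and that of a fresh batch.

**Theorem 3.** *For every finite horizon $H\ge1$, every $|\mathcal A|\ge3$ and all $n,N\ge2$, there is a finite state space on which every converter has error at least*
$$c\min\Big\{1,\;n\sqrt{H\log|\mathcal A|/N}\Big\}$$
*for some MDP and some collector.*

The proof is in Appendix A.1. It shows that the quadratic cost is not specific to converters. When $N\le c\,n^2H\log|\mathcal A|$, there is a testing problem on which $n$ fresh transitions give a constant advantage and the entire buffer gives none.

**Edited buffers:** Stored items are often filtered, prioritized, relabeled or corrupted after the whole buffer has been seen. We model this by labels.

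Let $\mathcal X$ be finite, of any size, and let $\mathcal L$ be a finite label set with $\Lambda=\log|\mathcal L|>0$. Let $e:\mathcal X\times\mathcal L\to[0,\infty)$ be an editing cost with $\min_l e(x,l)=0$ for each $x$. The case $e=0$ is allowed.

An *editor* chooses labels $L_1,\dots,L_N$ as arbitrary functions of $Z$, subject to $\hat\rho e\le1$, where
$$\hat\rho=\frac1N\sum_i\delta_{(X_i,L_i)}.$$
For a kernel $\kappa$ from $\mathcal X$ to $\mathcal L$, write $\bar\mu\kappa$ for the joint law of an item drawn from $\bar\mu$ and its label. Call $\kappa$ *feasible* if $(\bar\mu\kappa)e\le1$. Such a kernel labels each fresh item without seeing the others.

**Theorem 4.** *For every stream with information rate at most $b$ and $N\ge2$, and every editor, there is a random feasible kernel $\kappa$ such that*
$$\mathrm{TV}\big(\mathbb E\,\hat\rho^{\otimes n},\;\mathbb E\,(\bar\mu\kappa)^{\otimes n}\big)\le C\log N\,\sqrt{\frac{n^3\Lambda(b+\Lambda)}{N}}.$$
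*Conversely, for $n\ge C$ and $N\ge n^3$, there are an i.i.d. stream, a cost with two labels, and an editor for which every random feasible kernel has error at least $c\sqrt{n^3/N}$.*

The proof is in Appendix A.2. We do not claim that the dependence on $\Lambda$ is optimal.

**Markovian trajectories:** We have obtained Markovian transitions, and whole episodes of a mixture. Whole episodes of $\tilde\pi$ cannot be obtained at a cost free of the state space (proof in Appendix A.3).

**Proposition 2.**

1. *For every $k$, there are a class of two-action MDPs with horizon $2$ and $O(k)$ states, a target policy, and a fixed mixture $\pi$ of two Markovian policies with the following property. The target's return can be estimated within $\zeta$ from $O(\zeta^{-2})$ episodes of $\tilde\pi$. Estimating it with error below $1/2$ requires at least $\sqrt{k/3}$ episodes of $\pi$. Both statements are at confidence $2/3$.*
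2. *In a finite MDP with finite horizon, $n$ independent episodes of a Markovian policy can be assembled, with error at most $\delta$, from $\lceil n|\mathcal S|H/\delta\rceil$ independent transitions from its occupancy.*

By statement 2 and Corollary 1, theorems about Markovian trajectories do extend to arbitrary buffers in finite MDPs, at a polynomial cost. By statement 1, equal occupancies alone do not justify such an extension.

## 3 Direct applications

### 3.1 Offline RL and safe policy improvement

**Context and setting:** Fix an MDP. Consider an algorithm that takes $n$ transitions and whose output has a loss in $[0,1]$. A typical guarantee states that, for every Markovian policy $\beta$ and $n$ i.i.d. transitions from $\mu^\beta$,
$$\mathbb P\big(\text{loss}>\Phi(\mu^\beta)\big)\le\delta. \tag{1}$$
Here $\Phi$ is a measurable function with values in $[0,1]$. It may involve concentrability coefficients, variances or approximation errors. We set it to $1$ where the assumptions of the guarantee fail.

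**Theorem extension:** The same bound holds for the occupancy that the collector happened to produce.

**Corollary 2.** *If (1) holds, then for every collector with information rate at most $b$, the algorithm run on a replayed batch satisfies*
$$\mathbb P\big(\mathrm{loss}>\Phi(\mu^{\tilde\pi})+2^{-n}\big)\le2\delta+\frac{50\,n^2(3+b)}{N}.$$

*Proof.* Let $W=\max\{1,\lceil2^n\Phi(\mu^{\tilde\pi})\rceil\}$, so that $\mathrm{Ent}(W)\le n$. Let $f(w,\cdot)$ be the probability, given the batch, that the loss exceeds $2^{-n}w$. Conditioning on the run and using (1) gives $Qf\le\delta$. Apply Corollary 1. ∎

Polynomial sample complexity for independent transitions therefore implies polynomial sample complexity for arbitrary buffers, with the same algorithm and function class. This applies to fitted Q-iteration [4] and to learning under realizability alone [23].

For safe policy improvement, normalize returns to $[0,1]$ and let the loss be one minus the return. A guarantee of doing at most $\zeta$ worse than $\beta$ becomes a guarantee of doing at most $\zeta+2^{-n}$ worse than the average of $\pi_1,\dots,\pi_N$.

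A direct analysis of a particular algorithm can give a better rate. Theorem 3 shows that a general reduction cannot.

### 3.2 Experience replay

An agent that trains on its own buffer is a collector. Its earlier batch draws are determined by its seed, and evicted episodes can be placed in $Z_0$.

Let $W$ be its current parameters, stored in $w$ bits. By Corollary 1, the parameters and the next batch are jointly within
$$10\sqrt{\frac{n^2(2+b)+nw}{N}}$$
of the parameters and a fresh batch. The same then holds for the next update, whatever the loss or optimizer. This statement concerns one update. It does not make a whole training run independent.

### 3.3 Impact beyond RL

**Adaptive corruptions:** Take i.i.d. items, so that $b=0$, and let the labels index the allowed replacements of an item. This is the setting of Blanc and Valiant [2], who reach error $\epsilon$ with $N=O(n^4\Lambda^2/\epsilon^4)$. Theorem 4 gives $N=\tilde O(n^3\Lambda^2/\epsilon^2)$, and shows that the exponents of $n$ and $\epsilon$ are optimal for subsampling.

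**Dense constraint satisfaction:** Let the items be uniformly sampled variables, the labels their values, $e=0$, and $n$ the fixed arity of the constraints. Let the editor choose an optimal assignment for the sample. A kernel can be rounded to an assignment at a loss of at most $n^2/|\mathcal X|$. Hence the expected normalized optimum of the sample exceeds the true one by at most $\tilde O(N^{-1/2})+n^2/|\mathcal X|$. The classical bound [1] is $\tilde O(N^{-1/4})$.

## 4 Proof of Theorem 2

We move continuously from fresh to replayed samples. The derivative along this path is the bias of one sample against a test chosen by the others. Lemma 1 bounds that bias, in the spirit of the information bounds of [21, 24], with the fresh samples acting as a tangent sequence [5].

Used alone, this lemma gives an error of order $n^{3/2}/\sqrt N$. Lemma 2 gains the missing factor $\sqrt n$ by spreading the test over a batch twice as large.

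A *probe* of size $k$ is built from a random list $J$, independent of $Z$. The list contains indices $i_1,\dots,i_k$, each uniform on $\{1,\dots,N\}$ and each marked "replayed" or "fresh". If entry $j$ is replayed, set $Y_j=X_{i_j}$. The fresh entries are drawn independently given $(Z,J)$, with $Y_j\sim\mu_{i_j}$.

**Lemma 1.** *Let $Y=(Y_1,\dots,Y_k)$ be a probe and $V$ any discrete random variable on the same probability space. Let $g(x)=G(Y,V,x)$, with $G$ bounded and measurable. Then*
$$\big|\mathbb E[(\hat\mu-\bar\mu)g]\big|^2\le\frac{2\big(k(2+b)+\mathrm{Ent}(V)\big)}{N}\;\mathbb E[(\hat\mu+\bar\mu)g^2].$$

*Proof.* Let $p_i$ be the conditional law of $X_i$ given $(Z_{<i},Y,V,J)$, and let
$$D_i=\int\big(\sqrt{dp_i}-\sqrt{d\mu_i}\big)^2\le\min\{2,\mathrm{KL}(p_i\|\mu_i)\}.$$
We first show that
$$\sum_{i=1}^N\mathbb E D_i\le k(2+b)+\mathrm{Ent}(V). \tag{2}$$

Condition on $J$, which does not change the law of $Z$, and order the probe so that $i_1\le\dots\le i_k$. The indices that occur in $J$ contribute at most $2k$. For any other $i$, data processing and the chain rule give
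$$\mathbb ED_i\le I(Z_i;Y,V\mid Z_{<i})=\sum_{j=1}^kI(Z_i;Y_j\mid Z_{<i},Y_{<j})+I(Z_i;V\mid Z_{<i},Y).$$
The last terms sum over $i$ to at most the entropy of $V$ given the value of $J$.

Now fix $j$. If $i>i_j$, then $(Y_1,\dots,Y_j)$ is conditionally independent of $Z_i$ given $Z_{<i}$, so the corresponding term vanishes. The terms with $i<i_j$ sum to at most
$$I(Z_{<i_j};Y_j\mid Y_{<j}).$$
This is zero if $Y_j$ replays an index already replayed in $Y_{<j}$. Otherwise, the conditional law of $Y_j$ given $(Z_{<i_j},Y_{<j})$ is $\mu_{i_j}$, so the information is at most $\mathbb E\,\mathrm{KL}(\mu_{i_j}\|\nu)$. Averaging over $J$ proves (2), since each $i_j$ is uniform.

Both $g$ and $\mu_i$ are determined by $(Z_{<i},Y,V,J)$. Hence
$$\mathbb E[g(X_i)-\mu_ig]=\mathbb E[(p_i-\mu_i)g],\qquad \mathbb E[p_ig^2]=\mathbb E[g(X_i)^2].$$
Factoring $dp_i-d\mu_i$ as a difference of squares and applying Cauchy–Schwarz gives
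$$|(p_i-\mu_i)g|\le\sqrt{2D_i\,(p_i+\mu_i)g^2}.$$
Sum over $i$, take expectations, and apply Cauchy–Schwarz again together with (2). ∎

**Lemma 2.** *Let $f:\mathcal X^n\to\mathbb R$ be bounded and measurable, and let $k=2n$. Let $U(x_1,\dots,x_k)$ be the average of $f$ over all ordered choices of $n$ distinct coordinates. If $Y_1,\dots,Y_k,Y'$ are i.i.d., then*
$$\mathbb E\big(U(Y_1,\dots,Y_{k-1},Y')-U(Y_1,\dots,Y_k)\big)^2\le\frac{\operatorname{Var}f(Y_1,\dots,Y_n)}{k}.$$

*Proof.* Symmetrizing $f$ leaves $U$ unchanged and does not increase the variance, so we may assume that $f$ is symmetric. Its Hoeffding decomposition [13] is the orthogonal sum
$$f=\sum_{\sigma\subseteq\{1,\dots,n\}}h_{|\sigma|}(Y_\sigma),$$
where $h_j$ has mean zero in each argument. With $s_j=\mathbb Eh_j^2$, we have $\operatorname{Var}f=\sum_{j\ge1}\binom njs_j$.

A given set of $j$ coordinates lies in a fraction $q_j=\binom nj/\binom kj\le2^{-j}$ of the $n$-element subsets of $\{1,\dots,k\}$. Thus $U=\sum_\sigma q_{|\sigma|}h_{|\sigma|}(Y_\sigma)$, the sum running over subsets of $\{1,\dots,k\}$ of size at most $n$. The quantity to bound equals
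$$2\sum_{j=1}^n\binom{k-1}{j-1}q_j^2s_j=\frac2k\sum_{j=1}^njq_j\binom njs_j.$$
The result follows from $jq_j\le j2^{-j}\le1/2$. ∎

*Proof of Theorem 2.* Let $k=2n$, and let $U_w$ be obtained from $f(w,\cdot)$ as in Lemma 2. For $t\in[0,1]$, define
$$\lambda_t=t\hat\mu+(1-t)\bar\mu,\qquad F(t)=\mathbb E\,\lambda_t^{\otimes n}f(W,\cdot)=\mathbb E\,\lambda_t^{\otimes k}U_W .$$
The function $F$ is a polynomial, and we must compare $F(0)$ with $F(1)$.

Fix $t\in(0,1)$. Take a probe of size $k$ with independent indices, each independently marked "replayed" with probability $t$. Given $Z$, its entries are i.i.d. with law $\lambda_t$. Put
$$g(x)=U_W(Y_1,\dots,Y_{k-1},x)-U_W(Y_1,\dots,Y_k).$$
Since $U_W$ is symmetric and $\hat\mu-\bar\mu$ has total mass zero,
$$F'(t)=k\,\mathbb E[(\hat\mu-\bar\mu)g].$$

Apply Lemma 2 conditionally on $Z$. The variance of a $[0,1]$-valued variable is at most its mean, so $\mathbb E[\lambda_tg^2]\le F(t)/k$. With $\tau=\min\{t,1-t\}$, we have $\hat\mu+\bar\mu\le\lambda_t/\tau$. Lemma 1 with $V=W$ now gives
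$$|F'(t)|^2\le\frac{2k\big(k(2+b)+\mathrm{Ent}(W)\big)}{N}\cdot\frac{F(t)}{\tau}\le\frac{8\epsilon^2F(t)}{\tau}.$$

For any $a>0$, the derivative of $\sqrt{F+a}$ is therefore at most $\epsilon\sqrt{2/\tau}$ in absolute value. Since $\int_0^1\tau^{-1/2}dt=2\sqrt2$, integrating and letting $a\to0$ yields
$$\big|\sqrt{F(1)}-\sqrt{F(0)}\big|\le4\epsilon. \qquad∎$$

## 5 Conclusion

A batch replayed from the buffer of any learning agent behaves like independent data from one Markovian policy once $N\gg n^2H\log|\mathcal A|$, and no procedure lowers this threshold. This turns the occupancy equivalence into a general reduction for guarantees based on independent transitions. Editing the buffer in hindsight raises the exponent from two to three, and recovering whole Markovian trajectories requires a cost that grows with the state space.

## References

1. N. Alon, W. Fernandez de la Vega, R. Kannan, M. Karpinski. Random sampling and approximation of MAX-CSPs. *JCSS*, 2003.
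2. G. Blanc, G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. *STOC*, 2025.
3. F. Brandão, A. Harrow. Quantum de Finetti theorems under local measurements with applications. *STOC*, 2013.
4. J. Chen, N. Jiang. Information-theoretic considerations in batch reinforcement learning. *ICML*, 2019.
5. V. de la Peña, E. Giné. *Decoupling: From Dependence to Independence*. Springer, 1999.
6. C. Derman, R. Strauch. A note on memoryless rules for controlling sequential control processes. *Ann. Math. Statist.*, 1966.
7. S. Di-Castro, S. Mannor, D. Di Castro. Analysis of stochastic processes through replay buffers. *ICML*, 2022.
8. R. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.*, 1967.
9. J. Fan, Z. Wang, Y. Xie, Z. Yang. A theoretical analysis of deep Q-learning. *L4DC*, 2020.
10. E. Feinberg, A. Jaśkiewicz, A. Nowak. Constrained discounted Markov decision processes with Borel state spaces. arXiv:1806.00190.
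11. D. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu. Offline reinforcement learning: fundamental barriers for value function approximation. *COLT*, 2022.
12. N. Haghtalab, T. Roughgarden, A. Shetty. Smoothed analysis with adaptive adversaries. *FOCS*, 2021.
13. W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.
14. Y. Jin, Z. Yang, Z. Wang. Is pessimism provably efficient for offline RL? *ICML*, 2021.
15. R. Laroche, R. Tachet des Combes, J. Buckman. Non-Markovian policies occupancy measures. arXiv preprint, May 2022.
16. L.-J. Lin. Self-improving reactive agents based on reinforcement learning, planning and teaching. *Machine Learning*, 1992.
17. T. Mandel, Y.-E. Liu, E. Brunskill, Z. Popović. Offline evaluation of online reinforcement learning algorithms. *AAAI*, 2016.
18. C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
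19. V. Mnih et al. Human-level control through deep reinforcement learning. *Nature*, 2015.
20. R. Munos, C. Szepesvári. Finite-time bounds for fitted value iteration. *JMLR*, 2008.
21. D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
22. T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.
23. T. Xie, N. Jiang. Batch value-function approximation with only realizability. *ICML*, 2021.
24. A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.
25. R. Zhan, Z. Ren, S. Athey, Z. Zhou. Policy learning with adaptively collected data. *Management Science*, 2024.
26. Z. Zhang, Y. Chen, J. Lee, S. Du. Settling the sample complexity of online reinforcement learning. arXiv:2307.13586.

## Appendix A: Remaining proofs

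### A.1 Proof of Theorem 3

We construct two collectors whose buffers have the same law, while their fresh batches can be told apart.

**The MDPs.** Let $h=\lceil H/2\rceil$, and let $\ell$ be the largest integer with $2^\ell+\ell\le|\mathcal A|^h$. Then $\ell\ge1$ and $\ell\ge cH\log|\mathcal A|$.

The first $h$ actions of an episode form a word. Designate $\ell$ words as *queries* $u\in\{1,\dots,\ell\}$, and $2^\ell$ other words as *displays*, indexed by $\{\pm1\}^\ell$.

The initial state $s$ is uniform on $\{1,\dots,n\}$. For $\theta\in\{\pm1\}^{n\times\ell}$, query $u$ produces an outcome $y\in\{\pm1\}$ with mean $\eta\theta_{su}$, where
$$\eta^2=\min\Big\{\frac1n,\frac{n\ell}{2N}\Big\}.$$
Every other word produces $y=1$. The state records $s$, the actions so far, and the outcome once it is drawn. Rewards are zero. Call a transition *complete* if $T\ge h-1$, so that it reveals $s$, the word and $y$. This has probability at least $1/2$.

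**The collectors.** Draw $\theta$ uniformly. Both collectors make uniformly random queries during the first $\lfloor N/2\rfloor$ episodes, producing data $\mathcal D$. Afterwards, from initial state $s$, they display row $s$ of a matrix $v$.

Collector I uses $v=\theta$. Collector II draws $v$ once from the posterior of $\theta$ given $\mathcal D$.

The pair $(\mathcal D,v)$ has the same law in both cases. So do the buffer, the list of policies, and the output of any converter. Let $Q_{\rm I}$ and $Q_{\rm II}$ be the laws of the fresh batches, averaged over $\theta$. By convexity and the triangle inequality, the converter has error at least $\mathrm{TV}(Q_{\rm I},Q_{\rm II})/2$ for some $\theta$ and one of the collectors.

**Collector II knows little.** Each query episode has relative entropy at most $\eta^2$ from its law when $\eta=0$. Hence $I(\theta;\mathcal D)\le N\eta^2/2$. By Pinsker's inequality, independence of the entries of $\theta$, and symmetry,
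$$\mathbb E[\theta_{su}v_{su}]=\mathbb E\big[\mathbb E[\theta_{su}\mid\mathcal D]^2\big]\le2I(\theta_{su};\mathcal D)\le\frac{N\eta^2}{n\ell}\le\frac12. \tag{3}$$

**A test on fresh batches.** A fresh transition is a complete query with some probability $p\ge1/6$, and a complete display with probability at least $1/4$. Let $\Gamma$ be the set of initial states of the complete displays among the first $\lfloor n/2\rfloor$ transitions. This set is independent of $(\theta,v)$, and it contains each $s$ with probability at least $1-e^{-1/12}$.

Choose an odd $r$ with $n/4\le r\le\lceil n/2\rceil$. Give each of the next $r$ transitions a score. The score is $yv_{su}$ if the transition is a complete query $(s,u,y)$ with $s\in\Gamma$, and an independent fair sign otherwise. The scores can be computed from the batch. Given $(\theta,v,\Gamma)$, they are i.i.d. signs with mean
$$\alpha=\frac{\eta p}{n\ell}\sum_{s\in\Gamma}\sum_{u=1}^\ell\theta_{su}v_{su}.$$

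Couple the two cases with the same $\Gamma$. Then $\alpha_{\rm I}\ge\alpha_{\rm II}$, and (3) gives $\mathbb E[\alpha_{\rm I}-\alpha_{\rm II}]\ge c\eta$.

Let $\psi(\alpha)$ be the probability that the majority of the scores is positive. For $|\alpha|\le\eta\le n^{-1/2}$,
$$\psi'(\alpha)=r\,2^{-r}\binom{r-1}{(r-1)/2}(1-\alpha^2)^{(r-1)/2}\ge c\sqrt n.$$
Therefore
$$\mathrm{TV}(Q_{\rm I},Q_{\rm II})\ge\mathbb E[\psi(\alpha_{\rm I})-\psi(\alpha_{\rm II})]\ge c\eta\sqrt n=c\min\Big\{1,\;n\sqrt{\ell/(2N)}\Big\}. \qquad∎$$

### A.2 Proof of Theorem 4

**Reduction to one test.** As $\kappa$ ranges over random feasible kernels, the laws $\mathbb E(\bar\mu\kappa)^{\otimes n}$ form a convex subset of a finite-dimensional simplex. All the laws involved are exchangeable. By the minimax theorem, and after enlarging $C$, it suffices to fix a symmetric test $f$ with values in $[0,1]$ and find $\kappa$ for which the expectation of
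$$\Delta=\hat\rho^{\otimes n}f-(\bar\mu\kappa)^{\otimes n}f$$
is at most the stated bound.

**Choice of the kernel.** Condition on $Z$. For a feasible $\kappa$, let $\rho_t=t\hat\rho+(1-t)\bar\mu\kappa$, and define
$$g_\kappa(x,l)=n\int_0^1\rho_t^{\otimes(n-1)}f\big(\cdot,(x,l)\big)\,dt\in[0,n].$$
Then $\Delta=(\hat\rho-\bar\mu\kappa)g_\kappa$.

The feasible kernels form a nonempty compact convex set, and $g_\kappa$ is continuous in $\kappa$. Kakutani's fixed point theorem gives a feasible $\kappa$ that maximizes $\kappa'\mapsto(\bar\mu\kappa')g_\kappa$ over the feasible kernels. Write $g=g_\kappa$. By linear programming duality,
$$(\bar\mu\kappa)g=\min_{\xi\ge0}\big\{\xi+\bar\mu\varphi^\xi\big\},\qquad\varphi^\xi(x)=\max_l\{g(x,l)-\xi e(x,l)\}\in[0,n].$$

The minimum is attained at some $\xi\le n$. Feasibility and this equality define a compact set of tuples $(\hat\rho,\bar\mu,\kappa,\xi)$, so $(\kappa,\xi)$ can be chosen measurably.

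Round $\xi$ up to a multiple of $n/N$. This raises the dual objective by at most $n/N$. Keep the name $\xi$ for the rounded value, and let $\varphi=\varphi^\xi$. The editor's budget gives $\hat\rho g\le\xi+\hat\mu\varphi$. Hence
$$\Delta\le(\hat\mu-\bar\mu)\varphi+n/N. \tag{4}$$

**Approximation by probes.** We combine Maurey's sampling argument with chaining [8]. Given $Z$, draw i.i.d. blocks $O_1,O_2,\dots$, each by choosing $t$ uniformly and then taking $n-1$ independent draws from $\rho_t$. Define
$$\varphi_r(x)=\max_l\Big\{\frac nr\sum_{j=1}^rf\big(O_j,(x,l)\big)-\xi e(x,l)\Big\}.$$
Hoeffding's inequality and a union bound over the labels give, for every $x$,
$$\mathbb E\big[(\varphi_r(x)-\varphi(x))^2\mid Z\big]\le Cn^2\Lambda/r. \tag{5}$$

The unlabeled items in the first $r$ blocks form a probe of size at most $rn$. Let $V$ consist of their labels and of $\xi$, so that $\mathrm{Ent}(V)\le rn\Lambda+\log(N+1)$.

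Set $\varphi_{1/2}=0$. For $r$ a power of two, $\varphi_r-\varphi_{r/2}$ is determined by this probe and $V$. Lemma 1 and (5) give
$$\big|\mathbb E[(\hat\mu-\bar\mu)(\varphi_r-\varphi_{r/2})]\big|\le C\sqrt{\frac{rn(b+\Lambda)+\log(N+1)}{N}\cdot\frac{n^2\Lambda}{r}}.$$

Sum over $r=1,2,4,\dots$, up to the first power of two that is at least $N$. By (5), the remainder contributes at most $Cn\sqrt{\Lambda/N}$. Together with (4), this proves the upper bound.

**Lower bound.** Let the items $(s,y)$ be i.i.d. and uniform on $\{1,\dots,n\}\times\{\pm1\}$. Let the labels be signs, and set
$$\delta=\tfrac18\sqrt{n/N},\qquad e\big((s,y),l\big)=\frac{\mathbf 1\{l\ne y\}}{1/2-\delta}.$$
A batch has a *conflict* if two of its items share $s$ and have different labels.

The editor starts from $L_i=y_i$. It then changes minority labels to the majority sign of their group $s$, as far as the budget allows, breaking ties arbitrarily.

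Let $\Sigma_s$ be the sum of the signs in group $s$, and let $M=\sum_s|\Sigma_s|$. There are $(N-M)/2$ minority items. Since $\mathbb E\Sigma_s^2=N/n$ and $\mathbb E\Sigma_s^4\le4(N/n)^2$, Hölder's inequality gives $\mathbb EM\ge\sqrt{nN}/2$. Changing one item changes $M$ by at most $2$, so the bounded differences inequality [18] gives
$$\mathbb P(M<2N\delta)\le\exp(-n/32).$$

Outside this event, all minority labels are changed. On it, at most $N\delta+1\le2N\delta$ remain. A replayed batch therefore has a conflict with probability at most $2n\delta\exp(-n/32)$.

Now take any feasible $\kappa$, and let $q_s$ be the probability of the rarer label given $s$. Then $\mathbb P(l\ne y\mid s)\ge1/2-q_s$, so the average $\bar q$ of the $q_s$ is at least $\delta$.

Let $\Gamma$ be the set of groups whose more frequent label appears in the first $\lfloor n/2\rfloor$ draws. Each group lies in $\Gamma$ with probability at least $c_0=1-\exp(-1/6)$. The variable $u=\frac1n\sum_{s\in\Gamma}q_s$ thus satisfies $u\le\bar q$ and $\mathbb Eu\ge c_0\bar q$. By concavity, the remaining draws create a conflict with probability at least
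$$\mathbb E\big[1-(1-u)^{\lceil n/2\rceil}\big]\ge c_0\big(1-(1-\bar q)^{\lceil n/2\rceil}\big)\ge c_0n\delta/4,$$
where we used $n\delta\le1/8$.

This bound is preserved by averaging over $\kappa$. For $n\ge C$, the two conflict probabilities differ by at least $c\sqrt{n^3/N}$. ∎

### A.3 Proof of Proposition 2

**Statement 1.** We hide a type in the identity of each state, as in [11]. The initial state $x$ is a fair sign, and the actions $a_0,a_1$ are signs. The second layer has $2k$ states, with a balanced assignment of types $\sigma(s)\in\{\pm1\}$. Consider two families of MDPs.

- In the first, the next state is uniform among those of type $xa_0$, and the final reward is $\sigma(s)a_1$.
- In the second, the next state is uniform among those of type $x$, and the final reward is $\sigma(s)$.

The target policy plays $a_0=x$ and $a_1=1$. Its return is $1$ in the first family and $0$ in the second.

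The policy $\pi$ draws one fair sign and plays it at both steps. In both families, its action is uniform given the current state, so $\tilde\pi$ is the uniform policy. Importance sampling from episodes of $\tilde\pi$ has weights at most $4$, which gives the bound $O(\zeta^{-2})$.

Under $\pi$, the reward equals $x$ in both families. Draw $\sigma$ uniformly, and condition on the initial states and actions of $N$ episodes. Some second-layer state repeats with probability at most $N^2/(2k)$. Given that none repeats, the second-layer states form a uniform tuple of distinct states, by symmetry.

The two averaged laws of the buffer are therefore within $N^2/k$ in total variation. An estimator with error below $1/2$ at confidence $2/3$ would force this distance to be at least $1/3$. Hence $N\ge\sqrt{k/3}$.

**Statement 2.** We stitch transitions by rejection, in the spirit of [17]. Read transitions until one has time index $0$, and use it as the first step. At each later state $s$, read new transitions until one starts at $s$, and use it as the next step. This produces an exact episode of the Markovian policy, and repeating the procedure produces independent episodes.

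Let $d(s)$ be the state marginal of the occupancy. The first step takes $H$ reads on average. A later state $s$ is visited with probability $Hd(s)$, and then takes $1/d(s)$ reads on average. One episode therefore takes at most $|\mathcal S|H$ reads in expectation, and Markov's inequality concludes the proof. ∎
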